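# Group-penalized probability tensor regression can require a sample size quadratic in the number of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression with many categorical responses can be modeled with a few latent states, within each of which the responses are independent. Molstad and Zhang fit this model by group-penalized maximum likelihood. For an idealized version that observes the states, they obtain a squared error bound linear in the number of responses $M$. We show that this scaling does not carry over to the global maximizer of their penalized likelihood.

We assume binary responses, $p$ independent Gaussian predictors of which $s$ are relevant, bounded coefficients, a fixed number $K$ of states with weights bounded below, and a sample size $n$ exceeding $sM$ by logarithmic factors. If $\sqrt{sn}\le p=O(n)$ and $n=o(sM^2)$, there are models with equally likely, well-separated states in which the total variation error is at least $1-1/K-o_P(1)$. This holds for every tuning parameter, both proposed penalties, and every fixed number $R\ge K$ of fitted states. The order $sM^2$ is sharp. For two well-separated states, we determine, model by model, the order of separation at which failure gives way to consistency. With a logarithmic group penalty, the global maximizer is consistent without any separation condition.

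## 1 Introduction

We study how many observations are needed to estimate the joint distribution of $M$ categorical responses given $p$ predictors. Molstad and Zhang (2022) write the conditional probability tensor as a weighted sum of $R$ rank-one tensors, each a product of logistic regressions. They estimate the weights and coefficients by maximizing the likelihood under a group lasso penalty.

Two features make their method attractive. The first is scalability: with $s$ relevant predictors, their Theorem 4 gives a squared error of order $sM\log p/n$. That theorem concerns an estimator which is told the latent state of each subject, and they conjecture the same rate for their penalized EM algorithm. The second feature is empirical. The penalty drives superfluous weights to zero, so $R$ can be chosen generously.

In this article, we show that the two features conflict. The penalty charges each state for all of its coefficients, including those it shares with other states. The likelihood rewards a state only for the coefficients in which it differs. Adding responses that behave alike in all states therefore raises the cost of a state without raising its benefit. Eventually true states are lost, even though they are frequent and easy to recognize.

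Existing theory for penalized mixtures of regressions consists mainly of upper bounds. Khalili and Chen (2007) treat fixed dimension. The closest work is that of Städler et al. (2010), who prove an oracle inequality for the global maximizer under an $\ell_1$ penalty. They hold the dimension of the component parameters fixed, and their constants depend on it. Liang et al. (2018) extend this type of analysis to several responses. Meynet (2013) and Devijver (2015) bound the risk in Gaussian mixtures by the penalty evaluated at the truth, plus a remainder. Recently, Khalili et al. (2026) studied feature selection with an overspecified number of states, and Joshy et al. (2026) proposed a sparse group lasso weighted by the mixing proportions.

Lower bounds valid for all tuning parameters are known in linear regression. Zhang et al. (2017) and Dalalyan et al. (2017) obtain them from correlated designs, and Bellec (2018) quantifies the harm done by a tuning parameter below the noise level. The failure described here has a different source. It occurs with independent predictors and balanced, well-separated states, and it disappears when the states are observed.

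We make three contributions, all under the assumptions listed in the abstract and stated formally in Section 4. First, we identify a quantity $\Lambda$ that measures the cost of one state. If the squared distances between states diverge but are $o(\Lambda)$, and $\sqrt{sn}\le p=O(n)$, then every global maximizer on the solution path is inconsistent.

Second, we prove a converse: a suitable tuning parameter gives consistency when these squared distances are of larger order than $\Lambda$, or when $\Lambda\to0$. Since $\Lambda$ can be of order $M\sqrt{s/n}$, the worst-case sample size is of order $sM^2$ in the above range of $p$.

Third, we show that the loss is due to the penalty. The global maximizer under a logarithmic group penalty has squared Hellinger error of order at most $s(M+\log p)\log n/n$.

## 2 Model

We code the responses as $Y\in\{-1,1\}^M$. For $u\in\mathbb R^M$, let
$$Q_u(y)=\prod_{m=1}^M\frac{\exp(y_mu_m)}{2\cosh u_m}$$
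be the rank-one probability tensor with mean $\tanh u$, where $\tanh$ acts coordinatewise. The model with $R$ states is
$$P_\theta(y\mid x)=\sum_{r=1}^R\delta_r\,Q_{B_r^\top x}(y),\qquad \theta=(\delta,B),\quad B=(B_1,\dots,B_R).$$
Here $\delta$ is a probability vector, possibly with zero entries, and $B_r\in\mathbb R^{p\times M}$. Equivalently, a state $Z$ is drawn from $\delta$ independently of the predictor $X$, and $Y\sim Q_{B_Z^\top X}$.

The true parameter $\theta^*$ has $K\le R$ states, and we pad it with zero weights and zero matrices. We measure error by
$$\mathrm{TV}(\theta)=\frac12\,\mathrm E\sum_y|P_\theta(y\mid X)-P_{\theta^*}(y\mid X)|,\qquad h^2(\theta,\theta')=1-\mathrm E\sum_y\sqrt{P_\theta(y\mid X)P_{\theta'}(y\mid X)}.$$
Recall that $\mathrm{TV}(\theta)\le\sqrt2\,h(\theta,\theta^*)$.

## 3 Penalized maximum likelihood estimation

Given data $\{(x_i,Y_i)\}_{i=1}^n$, let $\ell(\theta)=n^{-1}\sum_i\log P_\theta(Y_i\mid x_i)$. Write $\|\cdot\|_{1,2}$ for the sum of the Euclidean norms of the rows of a matrix, and $B_{[j]}\in\mathbb R^{RM}$ for the vector of all coefficients of predictor $j$. The global and local penalties of Molstad and Zhang (2022) are
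$$\mathcal G(B)=\sum_{j=1}^p\|B_{[j]}\|_2,\qquad \mathcal H(B)=\sum_{r=1}^R\|B_r\|_{1,2}.$$
For $\Omega\in\{\mathcal G,\mathcal H\}$ and $\lambda>0$, their estimator is
$$\hat\theta_\lambda\in\operatorname*{argmax}_\theta F_\lambda(\theta),\qquad F_\lambda(\theta)=\ell(\theta)-\lambda\Omega(B).\tag{1}$$
Our normalization differs from theirs only by a rescaling of $\lambda$. A maximizer exists because $\ell\le0$ and the penalty is coercive.

The usual noise level for a group lasso with groups of size $RM$ (Lounici et al., 2011) is
$$\lambda_0=\sqrt{(RM+\log p)/n}.$$
We also use the logarithmic group penalty
$$\mathcal L(B)=\lambda_0^2\sum_{j=1}^p\log\big(1+\|B_{[j]}\|_2/\lambda_0\big),$$
which satisfies $\mathcal L\le\lambda_0\mathcal G\le\lambda_0\mathcal H$.

## 4 Statistical analysis of the penalized estimator

Throughout, $n\to\infty$ with $2\le K\le R$ fixed, while $p$, $M$, $s$ and $\theta^*$ may depend on $n$. All proofs are in the Supplementary Material.

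- **A1. (Data generating process)** The triples $(x_i,Z_i,Y_i)$ are independent draws from the model with parameter $\theta^*$ and $X\sim\mathrm N_p(0,I)$. For a constant $w_0>0$, we have $\delta_a^*\ge w_0$ for all $a\in[K]$.
- **A2. (Coefficients)** Every $B_a^*$ vanishes outside a common set $\mathcal S$ of $s\ge1$ rows, and its columns have Euclidean norm at most one.
- **A3. (Sample size)** $s(M+\log p)\log(np)=o(n)$.

These assumptions suffice when the states are observed. We record this variant of Theorem 4 of Molstad and Zhang (2022) only as a benchmark.

**Proposition 1.** *Suppose A1–A3 hold. Let $\hat B^\dagger$ maximize $n^{-1}\sum_i\log Q_{B_{Z_i}^\top x_i}(Y_i)-\lambda\mathcal G(B)$ over $(B_1,\dots,B_K)$, with $\lambda=6\{KM\log(np)/n\}^{1/2}$. Then $\|\hat B^\dagger-B^*\|_F^2=O_P\{sM\log(np)/n\}$.*

When the states are latent, the behavior of (1) depends on
$$\kappa_{\min}=\min_{a\ne a'}\|B_a^*-B_{a'}^*\|_F^2,\qquad \kappa_{\max}=\max_{a\ne a'}\|B_a^*-B_{a'}^*\|_F^2,\qquad \Lambda=\lambda_0\max_a\|B_a^*\|_{1,2},$$
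where $a,a'\in[K]$. Our main result involves one further condition, stated after it.

**Theorem 1.** *Suppose A1–A3 hold, $\kappa_{\min}\to\infty$, and $\kappa_{\max}=o(\Lambda)$. Let $\Omega$ be $\mathcal G$ or $\mathcal H$, and fix $\epsilon>0$. If C1 holds, then with probability tending to one,*
$$\mathrm{TV}(\hat\theta_\lambda)\ge1-\max_a\delta_a^*-\epsilon$$
*simultaneously for all $\lambda>0$ and all maximizers in (1). Without C1, the same holds simultaneously for all $\lambda\ge130\lambda_0$.*

- **C1. (Number of predictors)** $\sqrt{sn}\le p=O(n)$.

Under C1, no rule for choosing $\lambda$ can help, even one that knows $\theta^*$. The second assertion covers the tuning parameter of order $(M\log p/n)^{1/2}$ prescribed by Molstad and Zhang (2022), provided $p\to\infty$.

The main difficulty in the proof is the range $\lambda\asymp\lambda_0$. There, many irrelevant predictors may be active and the penalty does not dominate the empirical process. We use the stationarity conditions to cancel the first-order contribution of these predictors exactly.

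The next result shows that $\Lambda$ is the correct scale.

**Theorem 2.** *Suppose A1–A3 hold and $\Lambda=o(1+\kappa_{\min})$. Let $\Omega$ be $\mathcal G$ or $\mathcal H$, and let $\lambda=26\lambda_0$. Then $h(\hat\theta_\lambda,\theta^*)\to0$ in probability.*

For $K=2$, write $\kappa=\kappa_{\min}=\kappa_{\max}$ and suppose $\kappa\to\infty$. Under A1–A3 and C1, the two theorems apply to every sequence of models. The solution path contains a consistent estimator if $\kappa/\Lambda\to\infty$, and contains none if $\kappa/\Lambda\to0$.

**Example.** Let $v$ have entries $s^{-1/2}$ on $\mathcal S$ and zero elsewhere, and let $I_1,\dots,I_K$ be disjoint blocks of $k$ responses. Take $\delta_a^*=1/K$. Let column $m$ of $B_a^*$ be $-v$ if $m\in I_a$ and $v$ otherwise. Then
$$\kappa_{\min}=\kappa_{\max}=8k,\qquad \Lambda=\lambda_0\sqrt{sM}\ge M\sqrt{s/n}.$$
The state can be read from the signs of the block averages of $\operatorname{sign}(v^\top X)Y_m$. By Hoeffding's inequality, this rule errs with probability at most $K\,\mathrm E\exp\{-k\tanh^2(v^\top X)/2\}$, which vanishes as $k\to\infty$.

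**Corollary 1.** *Suppose A3 and C1 hold, and let $\Omega$ be $\mathcal G$ or $\mathcal H$.*

*(i) If $sM^2/n\to0$, then $\hat\theta_{26\lambda_0}$ is consistent for every sequence of models satisfying A1 and A2.*

*(ii) If $sM^2/n\to\infty$, then in the Example with $k\to\infty$ and $k=o(M\sqrt{s/n})$,*
$$\inf_{\lambda>0}\mathrm{TV}(\hat\theta_\lambda)\ge1-1/K-o_P(1).$$

Part (ii) is a case of Theorem 1. Part (i) follows from Theorem 2 because A2 gives $\Lambda^2\le sM(RM+\log p)/n$.

For instance, take $s=1$, $p=n$, $M\asymp n^{3/4}$ and $k\asymp n^{1/5}$. The idealized estimator has squared error $O_P(n^{-1/4}\log n)$, while (1) is inconsistent for every $\lambda$.

The responses outside the blocks are independent of all other responses given $X$, so they do not increase the rank of the probability tensor. They nevertheless cause the failure: if they are discarded, Theorem 2 shows that (1) consistently estimates the distribution of the remaining $Kk$ responses.

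A penalty that charges little for large coefficients avoids the problem.

**Theorem 3.** *Suppose A1 and A2 hold and $n\ge2$. With probability at least $1-2/n-pe^{-n/8}$, every global maximizer $\check\theta$ of $\ell(\theta)-13\mathcal L(B)$ satisfies*
$$h^2(\check\theta,\theta^*)\le\frac{13s(RM+\log p)\log(1+\sqrt n)+6R\log(n+1)}{n}.$$

This bound vanishes under A3. By the usual tangent majorization (Zou and Li, 2008; Candès et al., 2008), the penalty can be used in the existing EM algorithm. One gives row $j$ the tuning parameter $13\lambda_0/(1+\|B_{[j]}\|_2/\lambda_0)$, evaluated at the current iterate.

## 5 Discussion

In the setting studied here, no sharper analysis can extend the linear scaling in $M$ from the idealized estimator to (1) without further assumptions. Balanced weights and diverging separation are not enough.

Our results concern global maximizers, and they do not disprove the conjectured rate for a suitably initialized EM algorithm. They do restrict how it can be true. For $\Omega=\mathcal G$, the proof of Theorem 1 applies to every stationary point whose objective value is at least that of the best one-state fit. Under the conditions of that theorem, an accurate limit of EM must therefore score worse than the independence model. Comparing runs by their penalized likelihood can then select a wrong answer.

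We have not treated the boundary $\kappa\asymp\Lambda$, unpenalized intercepts, or small tuning parameters when $p/n\to\infty$. We also make no claim that EM finds the maximizer in Theorem 3.

## Supplementary Material

### S1 Preliminaries

Positive constants $c,C$ may change from line to line. They depend only on $R$, $w_0$, the constant in C1, and any fixed $\epsilon$ or $\eta$ in use. "With high probability" means with probability tending to one. A subscript $\mathcal S$ indicates that rows outside $\mathcal S$ are set to zero, and similarly for $\mathcal S^c$.

Let $\mathbf X$ be the $n\times p$ design matrix and $u_i^*=B_{Z_i}^{*\top}x_i$. Let $\mathbf E$ be the $n\times M$ matrix with rows $Y_i-\tanh u_i^*$. By Chernoff's bound, $\max_jn^{-1}\sum_ix_{ij}^2\le2$ with probability at least $1-pe^{-n/8}$. Under C1, $\|\mathbf X\|_{\rm op}^2\le Cn$ with high probability.

Write $\mathrm{KL}(u,u')$ for the Kullback–Leibler divergence $\mathrm{KL}(Q_u\|Q_{u'})$, and $\rho(u,u')=\sum_y\{Q_u(y)Q_{u'}(y)\}^{1/2}$. We use four elementary facts:
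$$\log\{Q_{u'}(y)/Q_u(y)\}=\langle y-\tanh u,\,u'-u\rangle-\mathrm{KL}(u,u'),\tag{2}$$
$$\tfrac12\|\tanh u-\tanh u'\|_2^2\le\mathrm{KL}(u,u')\le\sum_m\min\{(u_m-u_m')^2/2,\ \log2+2|u_m'|\},\tag{3}$$
$$\rho(u,u')\le\exp(-\|\tanh u-\tanh u'\|_2^2/8),\tag{4}$$
$$|\tanh t-\tanh t'|\ge\operatorname{sech}^2(T+1)\min(|t-t'|,1)\quad\text{if }|t'|\le T.\tag{5}$$
In (3), the lower bound is Pinsker's inequality in each coordinate. The upper bound holds because $(\log\cosh)''\le1$ and each outcome of coordinate $m$ has probability at least $e^{-2|u_m'|}/2$ under $Q_{u'}$. Inequality (4) follows by applying $\mathrm{TV}^2\le2(1-\rho)$ to each coordinate.

For $p\times M$ matrices with columns $\beta_m'$ and $\beta_m^\circ$, define a metric by
$$d^2(B',B^\circ)=\sum_m\min(\|\beta_m'-\beta_m^\circ\|_2^2,1).$$
By A2, $d^2(B_a^*,B_{a'}^*)\ge\kappa_{\min}/4$ for $a\ne a'$.

To *trim* $B'$ relative to $B^\circ$ is to set to zero every column with $\|\beta_m'-\beta_m^\circ\|_2>1$. At most $d^2(B',B^\circ)$ columns are trimmed. If the columns of $B^\circ$ have norm at most one, the trimmed matrix is within Frobenius distance $d(B',B^\circ)$ of $B^\circ$.

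For a parameter $\theta$, define the posterior probabilities and gradients
$$\pi_{ir}=\frac{\delta_rQ_{B_r^\top x_i}(Y_i)}{P_\theta(Y_i\mid x_i)},\qquad G_r=\nabla_{B_r}\ell(\theta)=\frac1n\sum_i\pi_{ir}\,x_i\{Y_i-\tanh(B_r^\top x_i)\}^\top.$$
Jensen's inequality and (2) give the EM minorization: for every $B'$,
$$\ell(\delta,B')\ge\ell(\delta,B)+\sum_r\langle G_r,B_r'-B_r\rangle-\frac1n\sum_{i,r}\pi_{ir}\,\mathrm{KL}(B_r^\top x_i,B_r'^\top x_i).\tag{6}$$

### S2 Four lemmas

The first lemma adapts the coding and random discretization method of Barron and Cover (1991) and Barron et al. (2008). Put
$$\zeta=6R\log(n+1)/n,\qquad D_{ir}(B)=\|\tanh(B_r^\top x_i)-\tanh u_i^*\|_2^2.$$

**Lemma 1.** *Under A1, with probability at least $1-2/n-pe^{-n/8}$, every $\theta$ satisfies*
$$\ell(\theta)-\ell(\theta^*)+h^2(\theta,\theta^*)\le13\mathcal L(B)+\zeta,\tag{7}$$
$$\ell(\theta)-\ell(\theta^*)+\frac1{8n}\sum_i\min_rD_{ir}(B)\le13\mathcal L(B)+\zeta+\log(R^2/w_0).\tag{8}$$

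*Proof.* **Bounds on a grid.** Let $N=RM$, and consider arrays $\tilde B$ with entries in $\lambda_0N^{-1/2}\mathbb Z$. Give a zero row length $0$. Give a nonzero row $\lambda_0N^{-1/2}z$ the length
$$\log p+\sum_{l=1}^N\log\{3(1+|z_l|)^2\}.$$
Let $\mathrm{len}(\tilde B)$ be the sum of the row lengths. Since $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, we have $\sum_{\tilde B}e^{-\mathrm{len}(\tilde B)}\le(1+1/p)^p\le e$.

Discretize the weights by $\tilde\delta_r\propto\lceil n\delta_r\rceil$. There are at most $(n+1)^R$ such vectors, and $\tilde\delta_r\ge e^{-R/n}\delta_r$.

For a grid point $\tilde\theta$, the square root of the likelihood ratio to $\theta^*$ has mean at most $\exp\{-nh^2(\tilde\theta,\theta^*)\}$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all grid points satisfy
$$\ell(\tilde\theta)-\ell(\theta^*)+2h^2(\tilde\theta,\theta^*)\le\tfrac2n\{\mathrm{len}(\tilde B)+1+\log n+R\log(n+1)\}.\tag{9}$$

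Next, bounding the maximum by a sum and using (4), the independent variables
$$\{\max_rQ_{\tilde B_r^\top x_i}(Y_i)/Q_{u_i^*}(Y_i)\}^{1/2}\exp\{\min_rD_{ir}(\tilde B)/8\}$$
have mean at most $R$. Also $P_{\theta^*}(Y_i\mid x_i)\ge w_0Q_{u_i^*}(Y_i)$. So with probability at least $1-1/n$, for all $\tilde B$ and all $\delta$,
$$\ell(\delta,\tilde B)-\ell(\theta^*)+\frac1{4n}\sum_i\min_rD_{ir}(\tilde B)\le\log(R^2/w_0)+\tfrac2n\{\mathrm{len}(\tilde B)+1+\log n\}.\tag{10}$$

**Random rounding.** Fix data for which (9), (10) and $\max_jn^{-1}\sum_ix_{ij}^2\le2$ hold. Given $B$, put $t_j=\|B_{[j]}\|_2/\lambda_0$. Independently for each $j$, replace $B_{[j]}$ by $B_{[j]}/\min(t_j,1)$ with probability $\min(t_j,1)$, and by zero otherwise. Then round each entry, without bias, to an adjacent grid value.

Call the result $\tilde B$, and write $\tilde{\mathrm E}$ for expectation over the rounding. Then $\tilde{\mathrm E}\tilde B=B$, and
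$$\tilde{\mathrm E}\|\tilde B_{[j]}-B_{[j]}\|_2^2\le\tfrac54\lambda_0^2\min(t_j,1)\le2\lambda_0^2\log(1+t_j).$$
A nonzero row of $\tilde B$ has norm at most $\lambda_0\{1+\max(t_j,1)\}$. By concavity of the logarithm, its length is at most $3n\lambda_0^2\log\{2+\max(t_j,1)\}$. Moreover,
$$\min(t,1)\log\{2+\max(t,1)\}\le(\log_23)\log(1+t),\qquad t\ge0.$$
Using independence of the rows for the last bound, we obtain
$$\tilde{\mathrm E}\,\mathrm{len}(\tilde B)\le5n\mathcal L(B),\qquad\tilde{\mathrm E}\|\tilde B-B\|_F^2\le2\mathcal L(B),\qquad\tilde{\mathrm E}\frac1n\sum_{i,r}\|(\tilde B_r-B_r)^\top x_i\|_2^2\le4\mathcal L(B).$$
By (6) and (3), it follows that $\tilde{\mathrm E}\ell(\delta,\tilde B)\ge\ell(\theta)-2\mathcal L(B)$.

**Averaging.** We have $\ell(\tilde\theta)\ge\ell(\delta,\tilde B)-R/n$. Bounding $2h^2(\theta,\tilde\theta)$ by the Kullback–Leibler divergence between the laws of $(X,Z,Y)$ gives
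$$h^2(\theta,\theta^*)\le2h^2(\tilde\theta,\theta^*)+2h^2(\theta,\tilde\theta)\le2h^2(\tilde\theta,\theta^*)+R/n+\tfrac12\|\tilde B-B\|_F^2.$$
Taking $\tilde{\mathrm E}$ in (9) now proves (7). Taking $\tilde{\mathrm E}$ in (10) proves (8), because
$$\min_rD_{ir}(\tilde B)\ge\tfrac12\min_rD_{ir}(B)-\sum_r\|(\tilde B_r-B_r)^\top x_i\|_2^2.\qquad\square$$

**Lemma 2.** *Fix $\eta\in(0,1)$ and let $X\sim\mathrm N_p(0,I)$. If the columns of $B^\circ$ have norm at most one and $\mathrm E\rho(B'^\top X,B^{\circ\top}X)\ge\eta$, then $d(B',B^\circ)\le C$.*

*Proof.* The event $\mathcal E=\{\rho\ge\eta/2\}$ has probability at least $\eta/2$. On it, (4) gives
$$\|\tanh(B'^\top X)-\tanh(B^{\circ\top}X)\|_2^2\le8\log(2/\eta).$$
Let $\Delta_m=\beta_m'-\beta_m^\circ$. For a constant $T$, the event
$$\{|\beta_m^{\circ\top}X|\le T,\ |\Delta_m^\top X|\ge\eta\|\Delta_m\|_2/8\}$$
has probability at least $1-\eta/4$, so its intersection with $\mathcal E$ has probability at least $\eta/4$. By (5), the $m$th squared coordinate in the first display is at least $c\min(\|\Delta_m\|_2^2,1)$ on this intersection. Integrating over $\mathcal E$ and summing over $m$ proves the lemma. $\square$

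The empirical counterpart uses the small-ball method (Koltchinskii and Mendelson, 2015).

**Lemma 3.** *Suppose A1–A3 hold and fix $\eta\in(0,1)$. With high probability, for all $a\in[K]$, all $B'\in\mathbb R^{p\times M}$, and all $I\subseteq[n]$ with $|I|\ge\eta n$,*
$$\frac1n\sum_{i\in I}\|\tanh(B'^\top x_i)-\tanh(B_a^{*\top}x_i)\|_2^2\ge c\,d^2(B',B_a^*)-C\,\frac{\log(2p)}n\|B'-B_a^*\|_{1,2}^2.$$

*Proof.* Set $\tau=\eta/8$, $\phi(t)=\min\{1,(2-|t|/\tau)_+\}$, and $\varrho=(\tau^2/3)\{n/\log(2p)\}^{1/2}$. For a unit vector $w$, we have $\mathrm E\phi(w^\top X)\le2\tau$. By symmetrization and contraction,
$$\mathrm E\sup_{\|w\|_1\le\varrho}\Big\{\frac1n\sum_i\phi(w^\top x_i)-\mathrm E\phi(w^\top X)\Big\}\le\frac{2\varrho}\tau\sqrt{\frac{2\log(2p)}n}<\tau.$$
By the bounded differences inequality, the supremum is at most $2\tau$ with high probability. Then every unit $w$ with $\|w\|_1\le\varrho$ has $|w^\top x_i|\le\tau$ for at most $\eta n/2$ indices.

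By Hoeffding's inequality and a union bound, there is a constant $T$ such that, with high probability, each of the $KM$ true columns $\beta$ has $|\beta^\top x_i|>T$ for at most $\eta n/4$ indices.

Let $\Delta_m$ be column $m$ of $B'-B_a^*$. If $\|\Delta_m\|_1\le\varrho\|\Delta_m\|_2$, then (5) applies to at least $\eta n/4$ indices in $I$, so response $m$ contributes at least $c\min(\|\Delta_m\|_2^2,1)$. Otherwise $\|\Delta_m\|_2^2\le\|\Delta_m\|_1^2/\varrho^2$. Sum over $m$ and use Minkowski's inequality, $\sum_m\|\Delta_m\|_1^2\le\|B'-B_a^*\|_{1,2}^2$. $\square$

The last lemma says that no substantial weighting of the subjects can hide the noise from many predictors at once. Let $\mathbf X_J$ consist of the columns of $\mathbf X$ indexed by $J$.

**Lemma 4.** *Suppose A1 and A2 hold, $p=O(n)$, and $\log p=o(M)$. Let the integer $q\le p$ satisfy $qM/n\to\infty$, and fix $\eta\in(0,1)$. With high probability,*
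$$\|\mathbf X_J^\top\operatorname{diag}(\pi)\mathbf E\|_F^2\ge c\,qMn$$
*for all $J$ with $|J|=q$ and all $\pi\in[0,1]^n$ with $\sum_i\pi_i\ge\eta n$.*

*Proof.* The left side equals $\pi^\top W_J\pi$, where $W_J$ is the entrywise product of $\mathbf X_J\mathbf X_J^\top$ and $\mathbf E\mathbf E^\top$. Given the predictors and states, the entries of $\mathbf E$ are independent, centered, and bounded by $2$. The conditional mean $\bar W_J$ therefore satisfies
$$\pi^\top\bar W_J\pi=M\sum_{j\in J}\sum_i\pi_i^2\sigma_i^2x_{ij}^2,\qquad\sigma_i^2=\frac1M\sum_m\operatorname{sech}^2u_{im}^*.$$

Since $\mathrm E\|u_i^*\|_2^2\le M$, with probability at least $1-\eta/16$ at least half of the coordinates satisfy $u_{im}^{*2}\le32/\eta$. Hence $\Pr(\sigma_i^2x_{ij}^2<c_0)\le\eta/8$ for some constant $c_0>0$. By Hoeffding's inequality, with high probability at most $\eta n/4$ indices $i$ have $\sigma_i^2x_{ij}^2<c_0$, for every $j$. At least $\eta n/2$ indices have $\pi_i\ge\eta/2$. Thus
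$$\pi^\top\bar W_J\pi\ge c'qMn,\qquad c'=c_0\eta^3/16.$$

By bilinearity, $|\pi^\top(W_J-\bar W_J)\pi|$ is at most the maximum of $|\omega^\top(W_J-\bar W_J)\omega'|$ over $\omega,\omega'\in\{-1,1\}^n$. Each such expression is a centered quadratic form in the entries of $\mathbf E$, with matrix
$$A=I_M\otimes\{\operatorname{diag}(\omega)\mathbf X_J\mathbf X_J^\top\operatorname{diag}(\omega')\}.$$
On the event $\|\mathbf X\|_{\rm op}^2\le Cn$, we have $\|A\|_{\rm op}\le Cn$ and $\|A\|_F^2\le CqMn^2$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for independent centered $\xi_l$ bounded by $2$,
$$\Pr(|\xi^\top A\xi-\mathrm E\xi^\top A\xi|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|_{\rm op})\}.$$
At $t=c'qMn/2$, this probability is at most $2e^{-cqM}$. There are at most $4^np^q=e^{o(qM)}$ triples $(\omega,\omega',J)$, so a union bound completes the proof. $\square$

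### S3 Proof of Theorem 1

Let $B^\circ$ be a true matrix $B_a^*$ with the largest $\|\cdot\|_{1,2}$ norm. Put $b=\|B^\circ\|_{1,2}$ and $\kappa=\kappa_{\max}$, so that $\Lambda=\lambda_0b\to\infty$.

Since $\Lambda^2\le sM\lambda_0^2$ and $s\lambda_0^2\log(np)\to0$, we have $\log(np)=o(M)$. Consequently,
$$\lambda_0\asymp\sqrt{M/n},\qquad\frac{\sqrt{s\kappa}}b=\frac{\lambda_0\sqrt s\,\sqrt\kappa}\Lambda\to0.\tag{11}$$

Let $\theta^\circ$ put weight one on $B^\circ$, with all other matrices zero. By (2),
$$\ell(\theta^*)-\ell(\theta^\circ)\le\frac1n\sum_i\sum_{a=1}^K\big|\langle Y_i-\tanh(B^{\circ\top}x_i),\,(B_a^*-B^\circ)^\top x_i\rangle\big|.$$
Adding and subtracting $\tanh u_i^*$ shows that the right side has mean at most $K(\sqrt\kappa+\kappa)$. With high probability it is therefore at most $\sqrt{\kappa\Lambda}=o(\Lambda)$. On this event, for every $\lambda$,
$$F_\lambda(\hat\theta_\lambda)\ge F_\lambda(\theta^\circ)\ge\ell(\theta^*)-\lambda b-o(\Lambda).\tag{12}$$

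The rest of the argument is deterministic on the events described above, none of which depends on $\lambda$. Suppose that some maximizer $\hat\theta=(\hat\delta,\hat B)$ has $\mathrm{TV}(\hat\theta)<1-\max_a\delta_a^*-\epsilon$. We derive a contradiction for large $n$. With $\pi_{ir}$ and $G_r$ evaluated at $\hat\theta$, stationarity gives
$$\frac1n\sum_i\pi_{ir}=\hat\delta_r,\qquad(G_1,\dots,G_R)\in\lambda\,\partial\Omega(\hat B).\tag{13}$$
In particular, every row of every $G_r$ has norm at most $\lambda$.

**Step 1: two fitted states are close to $B^\circ$.** Let
$$\nu_a=\mathrm E\sum_y\min\{\delta_a^*Q_{B_a^{*\top}X}(y),\,P_{\hat\theta}(y\mid X)\},$$
where the expectation is over a new $X$. Then $\nu_a\le\delta_a^*$ and $\sum_a\nu_a\ge1-\mathrm{TV}(\hat\theta)>\max_a\delta_a^*+\epsilon$. So at least two true states have $\nu_a\ge\epsilon/K$. Also,
$$\nu_a\le\sum_r\hat\delta_r^{1/2}\,\mathrm E\rho(\hat B_r^\top X,B_a^{*\top}X).$$
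Hence each of these two states has a fitted state $r$ for which both $\hat\delta_r$ and $\mathrm E\rho$ are at least $\eta=\{\epsilon/(KR)\}^2$. Lemma 2 gives $d(\hat B_r,B_a^*)\le C$.

As $\kappa_{\min}\to\infty$, the two fitted states are distinct. Label them $1$ and $2$. For $r=1,2$ and large $n$, we have $d^2(\hat B_r,B^\circ)\le2\kappa$. Let $\bar B_r$ be $\hat B_r$ trimmed relative to $B^\circ$. At most $2\kappa$ columns are trimmed, and $\|\bar B_r-B^\circ\|_F^2\le2\kappa$. By (11),
$$\Omega(\hat B_{\mathcal S})\ge\mathcal G(\bar B_{1,\mathcal S},\bar B_{2,\mathcal S})\ge\sqrt2\,b-2\sqrt{s\kappa}=\{\sqrt2-o(1)\}b.\tag{14}$$

**Step 2: large tuning parameters.** If $\lambda\ge130\lambda_0$, then $13\mathcal L\le0.1\lambda\Omega$. Now (7) and (12) give $0.9\,\Omega(\hat B)\le\{1+o(1)\}b$. This contradicts (14), since $0.9\sqrt2>1$, and proves the second assertion of the theorem. From here on, assume C1 and $\lambda<130\lambda_0$.

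**Step 3: few rows have a small gradient.** Let $q=\lceil\sqrt{\kappa\Lambda}\,n/M\rceil$. Then
$$\kappa=o(q\lambda_0^2),\qquad q\lambda_0^2=o(\Lambda),\qquad q=o(\sqrt{sn}),$$
the last because $\Lambda\le CM\sqrt{s/n}$. In particular $q\le p$, and Lemma 4 applies.

Let $\Pi=\operatorname{diag}(\pi_{11},\dots,\pi_{n1})$, whose trace is at least $\eta n$ by (13). Let $\bar G$ be $G_1$ with the columns trimmed from $\hat B_1$ set to zero. Then $\bar G=n^{-1}\mathbf X^\top\Pi\bar{\mathbf E}$, where $\bar{\mathbf E}$ is the residual matrix of state $1$ with the same columns set to zero. Since $\tanh$ is $1$-Lipschitz,
$$\|\bar{\mathbf E}-\mathbf E\|_F^2\le8\kappa n+\sum_a\|\mathbf X(\bar B_1-B_a^*)\|_F^2\le C\kappa n.$$
Therefore $\|\bar G-n^{-1}\mathbf X^\top\Pi\mathbf E\|_F^2\le C\kappa=o(q\lambda_0^2)$.

By Lemma 4, there is a constant $c_1>0$ such that any $q$ rows of $\bar G$ have total squared norm at least $c_1^2q\lambda_0^2$. So fewer than $q$ rows of $\bar G$ have norm below $c_1\lambda_0$. As $p\ge q$ and all rows have norm at most $\lambda$, we conclude that
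$$c_1\lambda_0\le\lambda<130\lambda_0.\tag{15}$$

**Step 4: the penalty $\mathcal G$.** Let $J$ be the set of $j\notin\mathcal S$ for which row $j$ of $\bar G$ has norm at least $c_1\lambda_0$. By (13), row $j$ of $\bar B_1$ equals $\|\hat B_{[j]}\|_2/\lambda$ times row $j$ of $\bar G$. Since $B^\circ$ vanishes on $J$,
$$\sum_{j\in J}\|\hat B_{[j]}\|_2^2\le(130/c_1)^2\,\|\bar B_1-B^\circ\|_F^2\le C\kappa.$$
This controls all $R$ fitted states on $J$, including any that are far from the truth.

Let $B^-$ be $\hat B$ with the rows in $J$ set to zero. In (6), the linear term is $-\lambda\sum_{j\in J}\|\hat B_{[j]}\|_2$, which the reduction in the penalty cancels exactly. The remaining term is at most $C\kappa$ by (3). Together with (12), this gives
$$F_\lambda(\hat\delta,B^-)\ge F_\lambda(\hat\theta)-C\kappa\ge\ell(\theta^*)-\lambda b-o(\Lambda).$$

The array $B^-$ has at most $s+q$ nonzero rows. Since $13\log(1+t)\le0.1c_1t+C$ for $t\ge0$,
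$$13\mathcal L(B^-)\le0.1\lambda\mathcal G(B^-)+C(s+q)\lambda_0^2=0.1\lambda\mathcal G(B^-)+o(\Lambda).$$
Applying (7) to $(\hat\delta,B^-)$ and using (15) yields $0.9\,\mathcal G(B^-)\le\{1+o(1)\}b$. Because $B_{\mathcal S}^-=\hat B_{\mathcal S}$, this contradicts (14).

**Step 5: the penalty $\mathcal H$.** Let $r\in\{1,2\}$. By (13), the entrywise product of $G_r$ and $\hat B_r$ is nonnegative. Its sum over any row is $\lambda$ times the norm of that row of $\hat B_r$. With $u_i=\hat B_r^\top x_i$, its sum over column $m$ is
$$\frac1n\sum_i\pi_{ir}(Y_{im}-\tanh u_{im})u_{im}\le\sup_{t\ge0}t(1-\tanh t)\le1.$$
At most $2\kappa$ columns were trimmed, so $\langle G_r,\bar B_{r,\mathcal S}\rangle\ge\lambda\|\bar B_{r,\mathcal S}\|_{1,2}-2\kappa$. Since $\|\bar B_{r,\mathcal S}-B^\circ\|_{1,2}\le\sqrt{2s\kappa}$,
$$\langle G_r,B^\circ\rangle\ge\lambda b-2\lambda\sqrt{2s\kappa}-2\kappa=\lambda b-o(\Lambda).$$

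Apply the quadratic bound in (3) to the untrimmed columns and the other bound to the trimmed ones. This gives
$$\frac1n\sum_i\mathrm{KL}(\hat B_r^\top x_i,B^{\circ\top}x_i)\le\frac{\kappa\|\mathbf X\|_{\rm op}^2}n+2\kappa\Big(\log2+\frac{2\|\mathbf X\|_{\rm op}}{\sqrt n}\Big)\le C\kappa.$$

Form $\theta'$ by giving state $1$ the weight $\hat\delta_1+\hat\delta_2$ and the matrix $B^\circ$, and giving state $2$ zero weight and zero coefficients. Leave the other states unchanged. The likelihood of $\theta'$ is the same as if both matrices had been replaced by $B^\circ$. By (6) and $\langle G_r,\hat B_r\rangle=\lambda\|\hat B_r\|_{1,2}$,
$$F_\lambda(\theta')-F_\lambda(\hat\theta)\ge\langle G_1+G_2,B^\circ\rangle-\lambda b-C\kappa\ge\lambda b-o(\Lambda).$$
The right side is positive by (15), contradicting the optimality of $\hat\theta$. $\square$

### S4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $\hat\theta=\hat\theta_\lambda$, and work on the events of Lemmas 1 and 3. Optimality gives
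$$\ell(\hat\theta)-\ell(\theta^*)\ge\lambda\{\Omega(\hat B)-\Omega(B^*)\}.\tag{16}$$
Since $13\mathcal L\le\lambda\Omega/2$, inequality (7) yields
$$h^2(\hat\theta,\theta^*)+\tfrac\lambda2\Omega(\hat B)\le\lambda\Omega(B^*)+\zeta\le26K\Lambda+\zeta.$$
This proves the theorem when $\Lambda\to0$. By passing to subsequences, we may therefore assume that $\kappa_{\min}\to\infty$ and $\Lambda=o(\kappa_{\min})$.

The same display gives $\Omega(\hat B)\le C\sqrt{sM}$. The rows in $\mathcal S$ thus contribute at most $Cs\lambda_0^2\log n=o(1)$ to $\mathcal L(\hat B)$, and so
$$13\mathcal L(\hat B)\le\lambda\Omega(\hat B_{\mathcal S^c})+o(1).$$
Put $\gamma=\lambda\{\Omega(B^*)-\Omega(\hat B_{\mathcal S})\}_+$, so that $\gamma\le26K\Lambda$. Combining (16) with (7) and (8),
$$h^2(\hat\theta,\theta^*)\le\gamma+o(1),\qquad\frac1n\sum_i\min_rD_{ir}(\hat B)\le C(1+\gamma).\tag{17}$$

With high probability, each true state $a$ contains at least $w_0n/2$ subjects. Some fitted state $r(a)$ attains the minimum in (17) for at least $w_0n/(2R)$ of them. Apply Lemma 3 to these subjects. Its remainder term is $O\{sM\log(2p)/n\}=o(1)$, so
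$$d^2(\hat B_{r(a)},B_a^*)\le C(1+\gamma)=o(\kappa_{\min}).$$
Hence $r(1),\dots,r(K)$ are distinct.

Trim each $\hat B_{r(a)}$ relative to $B_a^*$ and discard the other fitted states. Neither operation increases $\Omega$. By the triangle inequality,
$$\Omega(\hat B_{\mathcal S})\ge\Omega(B^*)-C\sqrt{s(1+\gamma)}.$$
Thus $\gamma\le C\lambda_0\sqrt s\sqrt{1+\gamma}$. Since $\lambda_0\sqrt s\to0$, we get $\gamma\to0$, and (17) completes the proof. $\square$

*Proof of Theorem 3.* Optimality and (7) give $h^2(\check\theta,\theta^*)\le13\mathcal L(B^*)+\zeta$. At most $s$ rows of $B^*$ are nonzero, and each has norm at most $\sqrt{KM}\le\lambda_0\sqrt n$. $\square$

### S5 Proof of Proposition 1

We follow the standard argument for decomposable penalties (Negahban et al., 2012). The score at $B^*$ has entries $n^{-1}\sum_{i:Z_i=a}x_{ij}\mathbf E_{im}$. By Hoeffding's inequality, with high probability all of them are at most $3\{\log(np)/n\}^{1/2}$ in absolute value. Each row of the score then has norm at most $\lambda/2$.

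Let $\Delta=\hat B^\dagger-B^*$, rescaled to have Frobenius norm one if its norm is larger. By concavity, the objective at $B^*+\Delta$ is at least its value at $B^*$. Hence (2) gives
$$0\le\frac1n\sum_i\mathrm{KL}(u_i^*,u_i^*+\Delta_{Z_i}^\top x_i)\le\tfrac32\lambda\mathcal G(\Delta_{\mathcal S})-\tfrac12\lambda\mathcal G(\Delta_{\mathcal S^c}).$$
It follows that $\mathcal G(\Delta)\le4\sqrt s\|\Delta\|_F$.

By (3) and Lemma 3, applied within each state, the average divergence is at least $\{c-Cs\log(2p)/n\}\|\Delta\|_F^2$. Therefore $\|\Delta\|_F\le C\lambda\sqrt s\to0$. In particular, no rescaling took place, and the proposition follows. $\square$
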